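# Tight space bounds for mergeable sketches at growth rates from MaxGeomHash to FracMinHash under fully random hashing

Claude

*Autonomous unpublished manuscript*

## Abstract

MaxGeomHash provides mergeable $k$-mer samples that grow faster than those of MinHash and more slowly than those of FracMinHash. We determine how many bits any mergeable sketch needs when its accuracy must grow in this way. Let $p(N)\le 1/2$ be a nonincreasing sampling rate with $s(N)=Np(N)$ nondecreasing. We require that, on unions of $N\le U$ elements, sizes of set differences be estimated with the mean squared error of sampling at rate $p(N)$. With free, fully random hashing, the optimal expected size on $n$ elements is $\Theta(T(n))$ bits, where

$$T(n)=\frac{n}{\ln 2}\int_n^U \frac{p(t)}{t}\,dt,$$

provided that $n\le U/2$ and that $s(n)$ exceeds both $\log_2 n$ and an absolute constant. One order-independent sketch attains this bound at all such $n$. The leading constant is exactly 1 when also $T(n)/s(n)\to\infty$. In this range, logarithmic and $n^\alpha$ growth, for fixed $\alpha<1$, need $O(1)$ bits per sample, whereas FracMinHash is optimal to first order as $U/n\to\infty$. We also determine the cost of parallelism under the same assumptions. If at most $K\ge2$ streams are combined, with $K$ known, the optimal size for counting and for additive Jaccard estimation is, up to constants, the same integral stopped at $\min(U,Kn)$.

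**Keywords:** Sketching, mergeability, MaxGeomHash, FracMinHash, similarity estimation, space lower bounds.

## Introduction

Large collections of sequences are commonly compared through sketches of their $k$-mer sets. MinHash keeps a fixed number of hash values (Broder 1997). FracMinHash keeps a fixed fraction, so its estimates improve as the sets grow (Irber et al. 2022). Hera, Koslicki, and Martínez (2026) filled the range in between with MaxGeomHash (MGH) and $\alpha$-MGH, whose samples have logarithmic and polynomial size. Unlike Affirmative Sampling (Lumbroso and Martínez 2022), these sketches can be merged. Their purpose is to balance storage against accuracy, which raises two questions. What is the best possible balance? And what does mergeability cost?

For a fixed accuracy, much is known. Counting distinct elements with relative error $1/\sqrt s$ takes $\Theta(s)$ bits, up to an additive logarithmic term (Indyk and Woodruff 2003; Kane, Nelson, and Woodruff 2010). Mergeability does not change this order (Karayel 2023). Leading constants are known for a large class of sketches (Pettie and Wang 2021; Jiang, Wang, and Yao 2026). For similarity, short fingerprints can replace hash values (Li and König 2010; Yu and Weber 2020), and lower bounds are available (Pagh, Stöckel, and Woodruff 2014).

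These results do not settle the case of growing accuracy. Applied at a single size $n$, they give a lower bound of order $s(n)$, the number of samples. Storing the samples as hash values costs a logarithmic factor more. The difficulty is that a sketch of a small set may later be merged into a much larger union, where it must support a higher accuracy.

The closest earlier work is that of Pagh, Segev, and Wieder (2013). They showed that a membership filter of unknown final size needs $\Omega(\log\log n)$ bits per element at some point during the insertions. Pagh (2023) raised the wider subject of resizable sketches, and Eslami et al. (2026) transferred the filter bound to frequency estimation. These results concern a single stream. Mergeable and streaming computation have been separated for other problems (Feldman et al. 2010; Price and Xun 2024).

Here we give matching upper and lower bounds for growing mergeable sketches, assuming fully random hashing and at least logarithmic sample size. A set of $n$ elements must reserve about $np(t)$ bits for each later doubling, at size $t$, of a union that might contain it, and these costs add. The lower bounds hold for arbitrary encodings. To our knowledge, they are the first for this problem to exceed the order $s(n)$, and the first to show that mergeability can increase the space for growing accuracy by an unbounded factor.

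## Results

We first fix the model. We then describe the optimal sketch, state the bounds for unlimited merging, and treat a bounded number of streams. Proofs are in Methods.

### A model for growing sketches

**Sketches and their size.** Sets come from a universe with at least $U$ elements. The *capacity* $U$ is the largest union on which accuracy is required. All parties share a random seed $\omega$, which supplies fully random hash functions. It is independent of the data and is not charged as space. Sketches are words of a prefix-free code. The *size at $n$* is the supremum of the expected length over inputs with $n\ge1$ distinct elements. We write $\lg$ for $\log_2$.

**Accuracy.** A *profile* is a nonincreasing function $p:(0,\infty)\to(0,1/2]$ such that $s(t)=tp(t)$ is nondecreasing. A sketch *has rate $p$* if the sketches of any sets $A,B$ with $1\le N=|A\cup B|\le U$ yield an estimate $\widehat D$ satisfying

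$$\mathbb E\big(\widehat D-|A\setminus B|\big)^2\le |A\setminus B|\left(\frac1{p(N)}-1\right). \tag{1}$$

The right side is exactly the variance of coordinated sampling at rate $p(N)$. The case $B=\emptyset$ is *counting at rate $p$*.

Guarantee (1) also controls similarity. If $0\le x\le y$ and $y>0$, the ratio $\hat x/\hat y$, clipped to $[0,1]$, differs from $x/y$ by at most

$$2\big(|\hat x-x|+|\hat y-y|\big)/y. \tag{2}$$

To see this, treat $\hat y\ge y/2$ and $\hat y<y/2$ separately. A mergeable sketch of rate $p$ therefore estimates the Jaccard index with mean squared error (MSE) $O(1/s(N))$. It estimates the containment $|A\cap B|/|A|$ with MSE $O(1/(|A|p(N)))$, at any ratio of set sizes.

**Merging.** Our lower bounds use a weak notion of merging. One encoder, which may have private coins, is applied to each set in a list. The sets may overlap. A referee sees $\omega$ and the sketches and answers questions about unions of the sets. We call the scheme *mergeable* if its guarantee holds for every finite list. This includes every mergeable summary in the sense of Agarwal et al. (2013).

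Our main construction is *strictly mergeable*. Given $\omega$, its state depends only on the set, and the state of a union is a function of the states of its parts.

### The pruned hash trie

Hash each element uniformly into $[0,1)$. At depth $j$, divide this interval into $2^j$ equal cells, and record which of the first $m_j$ cells are occupied. We choose $m_j/2^j$ slightly above $p(c2^j)$, for a small constant $c$.

The recorded regions shrink with depth. The occupied cells thus form the binary trie of the hash values, pruned from the right. Insertion adds one path, and merging is a bitwise OR. A query uses a rough estimate of $N$ to select a depth at which collisions are rare.

Below depth $\lg n$, almost every node has at most one child and costs about one bit. The depth that serves unions of size $t$ has about $np(t)$ nodes. Summing over depths suggests the size

$$T(n)=\frac n{\ln2}\int_n^U\frac{p(t)}t\,dt .$$

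Each level is a linear-counting bitmap (Whang, Vander-Zanden, and Taylor 1990). The use of several resolutions goes back to Flajolet and Martin (1985) and Estan, Varghese, and Fisk (2006).

### One integral governs the size of mergeable sketches

**Theorem 1.** *For every $0<\varepsilon<1$ there is a constant $C_\varepsilon$ such that the following hold for every profile $p$ and capacity $U$.*

*(a) Every mergeable sketch that counts at rate $p$ has, at every $n\le U$, size at least*
$$(1-\varepsilon)T(n)-C_\varepsilon\big(s(n)+1\big).$$

*(b) There is a strictly mergeable sketch of rate $p$ that has, at every $n\le U$, size at most*
$$(1+\varepsilon)T(n)+C_\varepsilon\big(s(n)+\lg(n+1)\big).$$

The optimum is therefore $(1+o(1))T(n)$ whenever $T(n)/(s(n)+\lg(n+1))\to\infty$. The lower bound assumes only counting, while the upper bound provides all of (1).

### The cost of combining $K$ streams

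A *$K$-stream scheme* reads each stream in one pass, and its guarantee is required only for lists of at most $K$ streams. The number $K$ is known in advance. Streams may contain repetitions, and the stored state may depend on their order. Put

$$T_K(n)=\frac n{\ln2}\int_n^{\min(U,Kn)}\frac{p(t)}t\,dt .$$

**Theorem 2.** *Let $p$ be a profile, $U$ a capacity, and $K\ge2$ an integer.*

*(a) Suppose that a $K$-stream scheme does one of the following with probability at least $3/4$, whenever the union of the streams has $N\le U$ elements:*

- *it estimates $N$ within $cN/\sqrt{s(N)}$;*
- *it estimates the Jaccard index of the unions of two groups of streams within $c/\sqrt{s(N)}$.*

*Then its size is at least $T_K(n)/C$ at every $n\le U/2$ with $s(n)\ge C$, where $C$ depends only on $c$. This holds even if the streams have total length at most $2N$.*

*(b) There is a $K$-stream scheme that counts any union of its streams at rate $p$ and estimates these Jaccard indices with MSE $O(1/s(N))$, for $N\le U$. Its size at every $n\le U$ is $O(T_K(n)+s(n)+\lg(n+1))$. The implied constants are absolute.*

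For $n\le U/2$, monotonicity of $s$ gives $T_K(n)\ge s(n)/(2\ln2)$. Also $T_K=T$ when $K\ge U$. Markov's inequality turns the MSE guarantees into the hypotheses of Theorem 2(a), so the two theorems give the following.

**Corollary 3.** *There is an absolute constant $C$ with the following property. If $n\le U/2$ and $s(n)\ge\max(C,\lg n)$, the optimal size at $n$ is $\Theta(T(n))$ for mergeable sketches of rate $p$. It is $\Theta(T_K(n))$ for $K$-stream schemes that count at rate $p$. The same orders hold for Jaccard estimation with MSE $c/s(N)$, for any sufficiently large fixed $c$, with constants depending on $c$.*

### Consequences for MaxGeomHash and FracMinHash

| Sample size $s(n)$ | Associated sampler | $T(n)/s(n)$ |
|---|---|---|
| $b\lg(n/b)$ | MGH | $\Theta(1)$ |
| $n^\alpha$, with $0<\alpha<1$ | $\alpha$-MGH | $\dfrac{1-(n/U)^{1-\alpha}}{(1-\alpha)\ln2}$ |
| $n/\ln^2n$ | none | $\left(1-\dfrac{\ln n}{\ln U}\right)\lg n$ |
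| $pn$, with $p$ constant | FracMinHash | $\lg(U/n)$ |

Table 1: The order of the optimal number of bits per sample, for large $n\le U/2$.

The growth rates of MGH and $\alpha$-MGH can be supported with $O(1)$ bits per sample, for fixed $\alpha$. This saves a factor of order $\lg U$ over a list of hash values. For large $U$, the cost per sample grows as $1/(1-\alpha)$.

For FracMinHash, no such saving is possible. On a universe of size $U$, its sample is a subset of the roughly $pU$ retained elements. It can therefore be stored in $pn\lg(eU/n)+O(\lg n)$ expected bits. Suppose that $pn\ge\lg n$ and $U/n\to\infty$. Then Theorem 1(a) shows that no mergeable sketch with the same counting error can improve the leading term.

For $K\le U/n$ streams, the same error costs only $\Theta(pn\lg K)$ bits in the range of Corollary 3. Each doubling of the number of streams adds a constant number of bits per sample.

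Finally, letting $U\to\infty$ in Theorem 1 gives a threshold. Mergeable sketches of rate $p$ can have sizes bounded independently of the capacity if and only if $\int_1^\infty p(t)\,dt/t$ converges. Sub-linear growth alone is insufficient: $s(n)=n/\ln n$ fails this test, while $s(n)=n/\ln^2n$ passes it.

## Discussion

The space of a growing mergeable sketch depends on the accuracy promised at all larger sizes. For the profiles proposed by Hera, Koslicki, and Martínez, these obligations form a geometric series. For FracMinHash, every doubling contributes equally. Their growth rates thus save space twice, by using fewer samples and by allowing fewer bits per sample.

The results have several limits. The trie retains neither the $k$-mers nor their abundances. Our similarity guarantees are additive, and we do not claim the smaller variance that an explicit sample has at very low similarity. The lower bounds concern arbitrary sets, and do not exclude savings on the $k$-mer sets of restricted families of sequences. We count stored bits and make no claim about the time or scratch space needed to update a compressed sketch. When $T(n)=O(s(n))$, we determine the order of the optimum but not its leading constant.

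## Methods

Entropy $H$, mutual information $I$ and divergence $\mathrm{KL}$ are measured in bits. A bit that takes one of its values with probability at most $\beta$ has entropy at most $2\sqrt\beta$. Every profile satisfies, for $\lambda>0$,

$$p(\lambda t)\ge \frac{p(t)}{\max(1,\lambda)},\qquad s(\lambda t)\le\max(1,\lambda)\,s(t). \tag{3}$$

### Proof of Theorem 1(a)

We restrict the universe to $[U]=\{1,\dots,U\}$ and fix $n$. The proof shows that a mergeable sketch must sometimes certify the presence of a new element, and then charges for these certificates at every scale. The charging step adapts the counting argument for filters of Carter et al. (1978).

Let $V\subset[U]$ have $t$ elements, where $n\le t<U$. Given $\omega$, let $\mathcal C(V)$ be the set of strings that have positive probability as sketches of $n$-subsets of $V$. For $x\notin V$, a *probe for $x$* consists of $x$ and a uniform $(n-1)$-subset of $V$. The probe is *detected* if its sketch lies outside $\mathcal C(V)$.

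Let $q_x$ be the probability of detection given $\omega$ and $V$. Let $q(t)$ be its average over $\omega$, a uniform $t$-set $V$, and a uniform $x\notin V$.

**Lemma 4.** *The sketch $M$ of a uniform $n$-set satisfies*
$$H(M\mid\omega)\ge\frac n{\ln2}\sum_{t=n}^{U-1}\frac{q(t)}{t+1}.$$

*Proof.* Let $V_t$ contain the first $t$ elements of a random permutation of $[U]$, and let $M$ be the sketch of $V_n$. Given $V_t,\dots,V_U$, the set $V_n$ is a uniform $n$-subset of $V_t$. Write $P_t$ for the law of $M$ given $(\omega,V_t)$. The chain rule gives

$$H(M\mid\omega)\ge\sum_{t=n}^{U-1} I(M;V_t\mid\omega,V_{t+1},\dots,V_U)=\sum_{t=n}^{U-1}\mathbb E\,\mathrm{KL}(P_t\,\|\,P_{t+1}).$$

Since $P_t$ is supported on $\mathcal C(V_t)$,

$$\mathrm{KL}(P_t\,\|\,P_{t+1})\ge-\lg P_{t+1}(\mathcal C(V_t))\ge\frac{1-P_{t+1}(\mathcal C(V_t))}{\ln2}.$$

Let $x$ be the element of $V_{t+1}\setminus V_t$. A uniform $n$-subset of $V_{t+1}$ is a probe for $x$ with probability $n/(t+1)$, and otherwise lies in $V_t$. The last numerator is therefore $nq_x/(t+1)$. ∎

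The next lemma uses the van Trees inequality (Gill and Levit 1995). Let $z$ have a smooth density on an interval, vanishing at both ends, with Fisher information $I_0$. Let $W$ carry Fisher information at most $I_1$ about $z$. Then, for smooth $g$ and any estimator $\hat g$,

$$\mathbb E\big(\hat g(W)-g(z,W)\big)^2\ge\frac{(\mathbb E\,\partial_zg)^2}{I_0+I_1}. \tag{4}$$

The usual proof allows $g$ to depend on $W$. If $S$ is the $z$-derivative of the log joint density, integration by parts gives $\mathbb E[(\hat g-g)S]=\mathbb E\,\partial_zg$. Since $\mathbb ES^2\le I_0+I_1$, Cauchy–Schwarz gives (4).

**Lemma 5.** *Suppose that the sketch is mergeable and counts at rate $p$. If $0<\delta<1/6$ and $n\le t\le\delta^2U/2$, then*
$$q(t)\ge(1-6\delta)\,p(t/\delta)-\frac{40}{\delta t}.$$

*Proof.* Put $q=q(t)$, $\nu=t/\delta$, $L=U-t$ and $\eta=40/(\delta^2\nu)$. We may assume $\eta<1$, so that $\nu>\delta^{-2}$.

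Draw $z\in[(1-\delta)\nu,\nu]$ with density proportional to $\sin^2(\pi(\nu-z)/(\delta\nu))$. Its Fisher information is $4\pi^2/(\delta\nu)^2\le\eta/\nu$. Draw a uniform $t$-set $V$. Form $F$ by including each $x\notin V$ independently with probability $\theta=z/L\le\delta$.

Give the referee, in random order, the sketches of:

- the set $V$;
- one independent probe for each $x\in F$;
- a Poisson number, with mean $\Lambda$, of independent uniform $n$-subsets of $V$.

These sets are independent of $\omega$, and their union has $N=t+|F|\le U$ elements. Let $G\subseteq F$ contain the elements whose probes are detected, and put $W=(\omega,V,G)$.

*Undetected probes carry no information in the limit.* Condition on $\omega$, $V$, $F$ and the sketches of the first two kinds. Among sketches of the third kind, the strings of $\mathcal C(V)$ have independent Poisson counts whose means tend to infinity with $\Lambda$. Shifting finitely many such counts by fixed amounts changes their law by $o(1)$ in total variation. Deleting the undetected probes therefore changes the law of the list by $o(1)$.

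We may clip the referee's estimate to $[0,U]$. By bounded convergence, its MSE on the shortened list is at most $\mathbb E[N/p(N)-N]+o(1)$. That list is independent of $N$ given $W$. Letting $\Lambda\to\infty$, we obtain

$$\mathbb E\operatorname{Var}(N\mid W)\le\mathbb E\,[N/p(N)-N]. \tag{5}$$

*The left side of (5).* Given $(z,\omega,V)$, the elements $x\notin V$ lie in $G$ independently, with probabilities $\theta q_x$. The Fisher information of $W$ about $z$ is therefore

$$\mathbb E_{\omega,V}\sum_{x\notin V}\frac{q_x}{Lz(1-\theta q_x)}\le\frac q{(1-\delta)^2\nu}.$$

Given $(z,W)$, the elements $x\notin V\cup G$ lie in $F$ independently, with probabilities

$$a_x=\frac{\theta(1-q_x)}{1-\theta q_x}\le\delta .$$

Let $g(z,W)=\mathbb E[N\mid z,W]=t+|G|+\sum_{x\notin V\cup G}a_x$. Averaging over $G$ gives

$$\mathbb E\,\partial_zg=\mathbb E\,\frac1L\sum_{x\notin V}\frac{1-q_x}{1-\theta q_x}\ge1-q,$$

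$$\mathbb E\operatorname{Var}(N\mid z,W)=\mathbb E\sum_{x\notin V}\theta(1-q_x)(1-a_x)\ge(1-\delta)^2\nu(1-q).$$

Apply (4) with $\hat g=\mathbb E[N\mid W]$. The law of total variance yields

$$\mathbb E\operatorname{Var}(N\mid W)\ge(1-\delta)^2\nu\left(1-q+\frac{(1-q)^2}{q+\eta}\right)\ge(1-\delta)^2\nu\left(\frac1{q+\eta}-1\right).$$

*The right side of (5).* By (3), $N/p(N)\le\max(1,N/\nu)^2\,\nu/p(\nu)$. Moreover,

$$\max(1,N/\nu)\le1+\delta+\big||F|-z\big|/\nu,$$

which has $L^2$ norm at most $1+\delta+\nu^{-1/2}\le1+2\delta$. Since $\mathbb EN\ge(1-\delta)^2\nu$, inequality (5) implies

$$\frac{(1-\delta)^2}{q+\eta}\le\frac{(1+2\delta)^2}{p(\nu)}.$$

Hence $q+\eta\ge(1-6\delta)p(\nu)$. ∎

We now insert Lemma 5 into Lemma 4. The negative terms total at most $40/(\delta\ln2)$, because $\sum_{t\ge n}n/(t(t+1))=1$. The positive terms satisfy

$$\frac{p(t/\delta)}{t+1}\ge\int_{(t+1)/\delta}^{(t+2)/\delta}\frac{p(u)}u\,du.$$

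These intervals cover $[2n/\delta,\delta U/2]$ whenever that interval is nonempty. The rest of $[n,U]$ has $du/u$-measure at most $2\ln(2/\delta)$, and $p\le p(n)$ there. Thus

$$H(M\mid\omega)\ge(1-6\delta)T(n)-2s(n)\lg(2/\delta)-58/\delta.$$

The expected length of a prefix-free code is at least the entropy. Taking $\delta=\varepsilon/6$ proves Theorem 1(a). ∎

### Proof of Theorem 2(a)

We use the strong data processing inequality of Ahlswede and Gács (1976). Let $\sigma$ be a uniform vector of bits. Obtain $\tau$ by flipping each bit independently with probability $(1-\varrho)/2$. If $M$ is independent of $\tau$ given $\sigma$, then

$$I(M;\tau)\le\varrho^2 I(M;\sigma). \tag{6}$$

Its use at a single scale follows Hadar et al. (2019). Braverman and Zamir (2025) sum information over scales in a different setting, that of frequency moments.

Let $L\ge1$ be the largest integer with $2^Ln\le U$ and $2^{L-1}\le K-1$. Place distinct elements at the leaves of $n$ complete binary trees of height $L$. Each internal node selects a child by a fair coin. The *winner* of a node is the leaf reached from it by following the coins. Let $M$ be the sketch of the $n$ winners of the roots.

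Write $\sigma_j$ for the coins at depth $j$, and put $W_j=(\omega,\sigma_{j+1},\dots,\sigma_{L-1})$. The chain rule gives

$$H(M\mid\omega)\ge\sum_{j=0}^{L-1}I(M;\sigma_j\mid W_j). \tag{7}$$

Fix $j$, and put $k=2^j$ and $t=kn$. Resample the coins at depths less than $j$, independently $k$ times. This gives $k$ sets of root winners, with union $A$ and sketches $\mathbf M=(M_1,\dots,M_k)$. Obtain $\tau$ from $\sigma_j$ as in (6). Let $B$ contain the winners of all $t$ nodes at depth $j$ when $\tau$ replaces $\sigma_j$. There are $k+1\le K$ sets, of total length $2t$, and $t\le|A\cup B|\le2t\le U$.

For a node $v$ at depth $j$, let $a_v$ indicate that one of the $k$ trials reaches $v$. Let $b_v$ indicate that $\tau$ and $\sigma_j$ agree at $v$. Then

$$|A\cap B|=\sum_va_vb_v,\qquad |A\cup B|=t+\sum_va_v(1-b_v).$$

Each $a_v$ has mean $\gamma=1-(1-1/k)^k\ge1/2$. Two of them in the same tree have covariance $(1-2/k)^k-(1-1/k)^{2k}\le0$, and different trees are independent. The $b_v$ are independent of one another and of the $a_v$. Both sums therefore have variance at most $t$.

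With probability at least $23/25$, both sizes are within $5\sqrt t$ of their means, which are

$$\gamma t(1+\varrho)/2\qquad\text{and}\qquad t+\gamma t(1-\varrho)/2.$$

Changing the correlation from $0$ to $\varrho$ moves the second mean by at least $\varrho t/4$. It moves the ratio of the means by at least $\varrho/5$.

Take $\varrho=C_0/\sqrt{s(t)}$, with $C_0$ large in terms of $c$. This is at most 1 if $s(n)\ge C_0^2$. Since $s(t)\le t$, either guarantee in the theorem lets the referee distinguish the two correlations, with success probability at least $2/3$ under each.

The referee's view is generated from $(W_j,\mathbf M,\tau)$. The divergence of the law of this triple under $\varrho$ from its law under $0$ is $I(\mathbf M;\tau\mid W_j)$. Pinsker's inequality and (6) give

$$\frac29\le I(\mathbf M;\tau\mid W_j)\le\varrho^2I(\mathbf M;\sigma_j\mid W_j)\le\varrho^2k\,I(M;\sigma_j\mid W_j).$$

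The last step holds because the $M_i$ are independent copies of $M$ given $(\sigma_j,W_j)$. Thus term $j$ of (7) is at least $2np(2^jn)/(9C_0^2)$.

By the choice of $L$, we have $2^{L+1}n\ge\min(U,Kn)$. Consequently

$$T_K(n)\le n\sum_{j=0}^{L}p(2^jn)\le2n\sum_{j=0}^{L-1}p(2^jn),$$

and $H(M\mid\omega)\ge T_K(n)/(9C_0^2)$. ∎

### Two components of the upper bounds

Let $h$ hash elements independently and uniformly into $[0,1)$. The *bitmap* $X(A)$ of depth $j$ and width $m$, where $1\le m\le2^j$, is the set of cells among the first $m$ at depth $j$ that meet $h(A)$. Its *rate* is $r=m2^{-j}$.

**Lemma 6.** *Let $0<\delta\le1/10$, and suppose that $y=\delta^22^j\ge1$. From $X(A)$ and $X(B)$ one can compute an estimate $\widehat D\in[0,y]$ of $d=|A\setminus B|$ that is zero whenever $d=0$. If $|A\cup B|\le y$, then*
$$\mathbb E(\widehat D-d)^2\le d\left(\frac{1+7\delta}r-1\right).$$

*Proof.* Put $\mu=2^{-j}$. Let $w=\mu(m-|X(B)|)$ be the recorded length left empty by $B$. If $w<(1-\delta)r$, output zero. Otherwise put

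$$Z=|X(A)\setminus X(B)|,\qquad f(u)=\frac w\mu\big(1-(1-\mu)^u\big),$$

and output the $u\in[0,y]$ for which $f(u)$ is closest to $Z$.

Assume $|A\cup B|\le y$. The first case requires more than $\delta m$ elements of $B$ to hash into the recorded region. Their number is binomial with mean at most $\delta^2m$. By Chebyshev's inequality, this case has probability at most $2/m$. It contributes at most $2d^2/m\le2\delta^2d/r$ to the MSE.

In the second case, $f'\ge w(1-\mu)^y\ge(1-2\delta)r$ on $[0,y]$. Hence

$$|\widehat D-d|\le\frac{|Z-f(d)|}{(1-2\delta)r}.$$

Given the hashes of $B$, the mean of $Z$ is $f(d)$. For $x\in A\setminus B$, let $w_x\le r$ be the recorded length left empty by $(A\cup B)\setminus\{x\}$. Then $\mathbb Ew_x\ge r-\delta^2$. Given all hashes except $h(x)$, the variable $Z$ is a constant plus a Bernoulli variable of mean $w_x$. The Efron–Stein inequality, applied conditionally on the hashes of $B$, gives

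$$\mathbb E(Z-f(d))^2\le\sum_{x\in A\setminus B}\mathbb E[w_x(1-w_x)]\le dr(1-r+\delta^2).$$

The total MSE is at most

$$\frac dr\left(\frac{1-r+\delta^2}{(1-2\delta)^2}+2\delta^2\right)\le\frac dr(1-r+7\delta),$$

where we used $(1-2\delta)^{-2}\le1+6\delta$. ∎

**Lemma 7.** *There is a strictly mergeable* scale sketch *whose law depends only on $n=|A|$ and has entropy $O(\lg(n+1))$. It determines a power of two $Y(A)\ge1$ that is nondecreasing in $A$. For $n\ge1$,*
$$\mathbb P\{Y\le n/4\}\le n^{-4},\qquad \mathbb EY^4=O(n^4).$$

*Proof.* At each level $j\ge0$, take $k=10(j+1)$ independent random subsets of the universe, each containing every element independently with probability $2^{-j}$. Store one bit per subset, indicating whether it meets $A$. Let $Y=2^j$ for the first level at which at most half the bits are set. Merging is OR, and $Y$ is monotone.

Put $z=n2^{-j}$. A bit is unset with probability at most $e^{-z}$ and set with probability at most $z$. Summing $2k\min(e^{-z/2},\sqrt z)$ over the levels gives the entropy bound.

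If $z\ge4$, at most half the bits are set with probability at most $2^ke^{-zk/2}\le e^{-zk/4}$. This is at most $n^{-5}$, since $z(j+1)\ge2\lg z+2j=2\lg n$. There are at most $n$ such levels, which proves the first inequality.

If $z\le1/4$, then $\mathbb P\{Y>2^j\}\le2^kz^{k/2}\le(4z)^5$. This proves the second. ∎

In both constructions, the scale sketch uses randomness independent of $h$, and $\delta\le1/16$ is a power of two. For a set of size $N$, the event $Y<\delta N$ requires $N>1/\delta$. Hence

$$\mathbb P\{Y<\delta N\}\le\delta^2/N^2. \tag{8}$$

Suppose that a discrete sketch has a law $P_n$ depending only on $n$. We encode it with the Shannon code of the mixture $\sum_{n\ge0}P_n/((n+1)(n+2))$. This requires no knowledge of $n$ and has expected length at most $H(P_n)+2\lg(n+2)+1$.

Finally, we redefine $p(t)=s(U)/t$ for $t>U$. This is still a profile, and the required guarantees are unchanged. Removing the cutoff $U$ from the integrals $T(n)$ and $T_K(n)$ then adds at most $np(U)/\ln2\le2s(n)$.

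### Proof of Theorem 1(b)

By Lemma 7, there is an absolute constant $C_1$ with $\mathbb EY\le C_1n$. Choose $\delta$ so that

$$\kappa=(1+8\delta)(1+C_1\delta)\le1+\varepsilon.$$

Store the scale sketch and, at each depth $j\ge0$, the bitmap $X_j$ of width

$$m_j=\big\lceil\kappa\,2^jp(\delta^42^j)\big\rceil\le2^j .$$

This sketch is strictly mergeable. The widths satisfy $m_j\le m_{j+1}\le2m_j$, so the rates $r_j$ are nonincreasing. They are also summable, so only finitely many recorded cells are occupied, almost surely.

**Accuracy.** Compute $Y=Y(A\cup B)$, and apply Lemma 6 at the depth with $2^j=Y/\delta^3$. Here $y=Y/\delta$. By (3),

$$\frac1{r_j}\le\frac1{\kappa\,p(\delta Y)}\le\frac{1+\delta Y/N}{\kappa\,p(N)}.$$

If $y<N$, the error is at most $N$, and it is zero when $d=0$. By (8), this event contributes at most $\delta^2d$. Averaging Lemma 6 over $Y$, the MSE is at most

$$d\left(\frac{1+7\delta}{(1+8\delta)p(N)}-1+\delta^2\right)\le d\left(\frac1{p(N)}-1\right).$$

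**Size.** Choose $j_0$ with $2n\le2^{j_0}<4n$. Then $m_{j_0}\le1+2\delta^{-4}s(n)$. A cell at depth $j$ is empty with probability at most $\exp(-n2^{-j})$. The depths $j\le j_0$ therefore have total entropy at most

$$2m_{j_0}\sum_{j\le j_0}\exp(-n2^{-j}/2)=O(m_{j_0}).$$

Now let $j\ge j_0$. Every recorded cell at depth $j+1$ has a recorded parent, and an empty parent has empty children. A parent is occupied with probability at most $n2^{-j}$. Given that it is occupied, both children are occupied with probability at most $n2^{-j}$, as one sees by conditioning on the first element that falls in it. Otherwise one bit identifies the occupied child. Thus

$$H(X_{j+1}\mid X_j)\le nr_j\left(1+2\sqrt{n2^{-j}}\right).$$

Since $nr_j\le m_{j_0}$, the square-root terms sum to $O(m_{j_0})$. The main terms sum to at most

$$1+\kappa n\sum_{j\ge j_0}p(\delta^42^j).$$

At most $4\lg(1/\delta)$ of the arguments are below $2n$, and for each of these $p$ is at most $\delta^{-4}p(n)$. Every other argument $u$ satisfies

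$$p(u)\le\frac1{\ln2}\int_{u/2}^u\frac{p(t)}t\,dt,$$

and these intervals lie in $[n,\infty)$ without overlapping. The entropy of the trie is consequently at most $\kappa T(n)+O_\delta(s(n)+1)$. The scale sketch and the code add $O(\lg(n+1))$. ∎

### Proof of Theorem 2(b)

We count each element in the last phase in which it appears. Early phases contain few elements, so they can be sampled ever more sparsely as the union grows.

Round $K$ up to a power of two, which increases $T_K(n)$ by at most $s(n)$. Put $w_e=\min(1,\sqrt{K2^{-e}})$ for integers $e\ge0$. Here $\delta$ is a small absolute constant.

**The algorithm.** Each stream maintains the scale sketch of its prefix. The *phase* of an arrival is the value of $\lg Y$ just after it. Let $A_i$ be the set of elements that arrive in phase $i$.

For each $\ell\ge i$, let $X_{i,\ell}$ be the bitmap of $A_i$ at depth $\lg(2^\ell/\delta^3)$. Its width is the smallest that gives a rate of at least

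$$\min\big(1,\;p(2^\ell)\,w_{\ell-i}/\delta\big).$$

The resulting rates are nonincreasing in $\ell$ and nondecreasing in $i$. During phase $j$, we retain only the bitmaps with $i\le j\le\ell$.

Let $R$ be the maximum of 1 and the ratios $|P|/Y(P)$, over the sets $P$ formed by prefixes of the stream. Then $|A_i|\le R2^i$. There is at most one such set of each size, so Lemma 7 gives

$$\mathbb P\{R\ge\lambda\}\le\sum_{n\ge\lambda}n^{-4}\qquad(\lambda\ge4).$$

Hence $\mathbb ER^2=O(1)$.

**Size.** Condition on the randomness of the scale sketch, and let $Y=2^j$ be its current value. We encode each $X_{i,j}$ by the gaps between its occupied cells. A bitmap of width at most $m$ with $x$ occupied cells takes $O(1+x\lg(2m/x))=O(1+\sqrt{xm})$ bits in this way. Here we may take a common bound $m=O(s(Y)+1)$, and $\mathbb Ex\le R2^{i-j}m$. Summing over $i\le j$ gives $O(j+\sqrt R\,(s(Y)+1))$ expected bits.

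The deeper bitmaps are specified by two bits for each occupied parent. The expected number of occupied cells in $X_{i,\ell}$ is

$$O\big(R2^i\,(p(2^\ell)w_{\ell-j}+2^{-\ell})\big).$$

The sum over $i\le j\le\ell$ is $O(R(\Phi(Y)+1))$, where

$$\Phi(y)=\sum_{e\ge0}2^{-e}w_e\,s(2^ey)\ge s(y).$$

By (3), $\Phi(Y)\le\max(1,Y/n)\Phi(n)$. Splitting the sum at $e=\lg K$ gives $\Phi(n)=O(T_K(n)+s(n))$. Cauchy–Schwarz and Lemma 7 now bound the expected size, including the scale sketch, by $O(T_K(n)+s(n)+\lg(n+1))$.

**Accuracy.** Consider at most $K$ streams whose union has $N$ elements. Merge their scale sketches to obtain $Y=2^j$. By monotonicity, no stream has passed phase $j$. Every stream therefore still holds its bitmaps $X_{i,j}$.

Let $B_0$ be the union, over all these streams, of the phases $i\ge j-\lg K$. For $1\le e\le j-\lg K$, let $B_e$ be the union of the phases numbered $j-\lg K-e$. Then

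$$N=\sum_ed_e,\qquad d_e=\big|B_e\setminus(B_0\cup\dots\cup B_{e-1})\big|.$$

Let $\bar R$ be the average of the streams' values of $R$. Then $\mathbb E\bar R^2=O(1)$ and $d_e\le(N+\bar RY)2^{-e}$.

By truncation and OR, we obtain the bitmaps of $B_e$ and of $B_0\cup\dots\cup B_{e-1}$ at a common rate of at least $\min(1,p(Y)2^{-e/2}/\delta)$. We estimate each $d_e$ by Lemma 6, add the estimates, and clip the sum to $[0,Y/\delta]$.

Condition again on the randomness of the scale sketch, and suppose that $N\le Y/\delta$. Clipping then cannot increase the error. Since $p\le1/2$, Lemma 6 bounds the MSE for $d_e$ by

$$\frac{4\delta\,d_e\,2^{e/2}}{p(Y)}\le\frac{4\delta\,(N+\bar RY)\,2^{-e/2}}{p(Y)}.$$

By Minkowski's inequality and (3), the sum has conditional MSE at most

$$O(\delta)\left(1+\frac{\bar RY}N\right)\max\left(1,\frac YN\right)\frac N{p(N)},$$

with an implied constant independent of $\delta$. Its expectation is $O(\delta)N/p(N)$, by Cauchy–Schwarz and Lemma 7. By (8), the event $N>Y/\delta$ adds at most $\delta^2$.

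For small enough $\delta$, the MSE is thus at most $N/(2p(N))\le N(1/p(N)-1)$.

For two groups of streams with unions $A$ and $B$, we estimate $|A|$, $|B|$ and $N=|A\cup B|$ in this way. Each estimate has MSE at most $N/p(N)$. Inclusion–exclusion and (2) give the Jaccard index with MSE $O(1/s(N))$. ∎
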